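\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cco}{\overline{\mathrm{co}}\,}
\DeclareMathOperator{\dent}{dent}
\DeclareMathOperator{\haus}{haus}

\title[Well-posed bang-bang feedbacks]{Well-posed bang-bang feedbacks for Lipschitz multivalued perturbations of integro-differential sweeping processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An integro-differential prox-regular sweeping process perturbed by a Lipschitz multimapping with nonconvex values is known to have a solution. We prove that, in every separable Hilbert space and without any compactness, the process can be made well posed by feedback. There is one selection of the multimapping, depending only on time and on the current state of the process, for which solutions exist, are unique and depend continuously on the initial point. Its values are denting points of the convexified multimapping, and it can be chosen to approximate any given relaxed solution. In particular, the theorems of Bressan and Bressan--Crasta on selections of Lipschitz multimappings generating a continuous flow hold in infinite dimensions.
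\end{abstract}

\keywords{Sweeping process, prox-regular set, Lipschitz multimapping, Volterra integral, feedback, bang-bang principle, relaxation}

\maketitle

\section{Introduction}

Given closed sets $C(t)$ of a Hilbert space $H$, moving in an absolutely continuous way with $t\in I:=[T_0,T]$, Moreau's sweeping process is the differential inclusion
\[
-\dot x(t)\in N_{C(t)}x(t),\qquad x(T_0)=x_0\in C(T_0).
\]
Its theory rests on well-posedness. This was proved in \cite{More} for convex sets and in \cite{Colo-Gonc} for prox-regular sets. It persists when one adds a Lipschitz single-valued perturbation \cite{Edmo-Thib} and a Volterra integral \cite{BHT}. None of these results needs compactness.

Haddad, Gaouir and Thibault \cite{HGT} added a Lipschitz multimapping $F(t,\cdot)$ with closed, bounded, nonconvex values:
\begin{equation}\label{eq-P}
\begin{cases}
-\dot x(t)\in N_{C(t)}x(t)+f_1(t,x(t))+\int_{T_0}^tf_2(t,s,x(s))\,ds+F(t,x(t)),\\
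x(T_0)=x_0\in C(T_0).
\end{cases}
\end{equation}
They proved existence by Filippov's iteration, and indicated that the methods of \cite{Tolst,Cast-Said} give relaxation. A Filippov estimate for one-sided Lipschitz $F$ has since been obtained in \cite{JNV} under compactness assumptions. In these results the element $z(t)\in F(t,x(t))$ is an open-loop control, built for one trajectory. They do not provide a rule for choosing in $F$ under which the process is well posed again.

Our objective is to show that such a rule exists under the hypotheses of \cite{HGT}. The state of \eqref{eq-P} at time $t$ consists of the position $x(t)$ and of the \emph{memory} $m_x(t)\in L^1(I,H)$, the force that the past will exert at later times:
\begin{equation}\label{eq-mem}
m_x(t)(\tau):=\mathbf 1_{\{\tau>t\}}\int_{T_0}^tf_2(\tau,s,x(s))\,ds .
\end{equation}
In Theorem \ref{theor-main} we construct a feedback $u(t,x,m)\in F(t,x)$ such that \eqref{eq-P}, with $u(t,x(t),m_x(t))$ in place of $F(t,x(t))$, has exactly one solution for every $x_0$ in a prescribed bounded set, and this solution depends continuously on $x_0$. The values of $u$ are denting points, hence extreme points, of $\cco F(t,x)$. Any given solution of the convexified problem can be approximated in this way. If $f_2\equiv0$, or if $H$ is finite-dimensional, $u$ can be taken to depend on $(t,x)$ only.

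The closest earlier results concern the inclusion $\dot x\in F(t,x)$ in $\R^n$. Bressan \cite{Bres91} proved that a Lipschitz multimapping with compact values has a selection generating a continuous flow, although it may have no continuous selection. Bressan and Crasta \cite{Bres-Cras} obtained such a selection with values in the extreme points. In reflexive spaces, open-loop bang-bang theorems have been obtained by the Baire category method, see, e.g., \cite{DeBl-Pian}. To our knowledge, Theorem \ref{theor-main} is new in infinite dimensions even for $C(t)=H$ and $f_1=f_2=0$, and it is new for sweeping processes even in $\R^n$.

We borrow the general scheme of \cite{Bres-Cras}. It uses piecewise regular selections with transversal discontinuities, whose integrals along curves are close to each other, and affine majorants which force strong convergence. That proof needs finite dimension in two ways. First, its pieces are Lipschitz selections, which are classically obtained from the Steiner point, and there is no such Lipschitz selector in infinite dimensions \cite{Prze-Yost}. We use instead almost Lipschitz selections, obtained from Kirszbraun's theorem. Second, compactness gives finite partitions, one error tolerance valid for all initial points, and existence by Schauder's theorem. None of these is available here. We work with infinite partitions and give each cell its own tolerance (Lemma \ref{lem-tol}). We also approximate by almost farthest points, with bounds that allow the size of a cell to be fixed before the control used in it (Lemma \ref{lem-chat}).

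Section \ref{sect-prel} contains the tools on selections and denting points. Section \ref{sect-main} contains the well-posedness theorem and its consequences.

\section{Preliminaries}\label{sect-prel}

Throughout, $H$ is a separable real Hilbert space with closed unit ball $\B$. Measurability on $I$ refers to the Lebesgue $\sigma$-field $\mathcal L(I)$. On a product $I\times Y$ it refers to $\mathcal L(I)\otimes\mathcal B(Y)$. We use Aumann's theorem \cite[Theorem III.22]{Cast-Vala}: a multimapping from $I$ into a Polish space with nonempty values and measurable graph has a measurable selection.

The proximal normal cone of a closed set $S$ at $x$ is denoted $N_Sx$. The set $S$ is $R$-prox-regular if and only if (see \cite{PRT})
\begin{equation}\label{eq-hypo}
\langle\varsigma_2-\varsigma_1,x_2-x_1\rangle\ge-\frac{\|\varsigma_1\|+\|\varsigma_2\|}{2R}\|x_2-x_1\|^2
\quad\text{for all }x_i\in S,\ \varsigma_i\in N_Sx_i .
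\end{equation}

For $y$ integrable on an interval, put $|y|_w:=\sup_{s<t}\|\int_s^ty\|$. If $E$ is a union of $n$ intervals, then $|\mathbf 1_Ey|_w\le n|y|_w$. The next two facts are clear when $\psi$ and the $y_l$ are step functions, and follow in general by density.
\begin{enumerate}
\item[(W1)] For $\psi\in L^1(I,H)$ and $\theta>0$ there is $\delta>0$ such that $|\int_I\langle\psi,y\rangle|\le\theta$ whenever $\|y(\cdot)\|\le2$ and $|y|_w\le\delta$.
\item[(W2)] Let $y_1,\dots,y_M\in L^1(I,H)$. Divide $I$ into $\nu M$ equal intervals and let $y^\nu=y_l$ on those whose rank is congruent to $l$ modulo $M$. Then $|y^\nu-\frac1M\sum_ly_l|_w\to0$ as $\nu\to\infty$.
\end{enumerate}

Call $G:I\times H\rightrightarrows H$ \emph{normalized} if its values are nonempty closed convex subsets of $\B$, if it is measurable in $t$, and if $\haus(G(t,x),G(t,y))\le\|x-y\|$. Put
\begin{equation}\label{eq-omega}
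\omega(r):=\inf_{n=0,1,2,\dots}\big(\sqrt{8n}\,r+12\cdot2^{-n}\big),\qquad r\ge0 .
\end{equation}
This function is continuous and nondecreasing, and it is of order $r\sqrt{\log(1/r)}$ near $0$. A selection $g$ of $G$ is \emph{regular} if it is measurable in $t$ and $\|g(t,x)-g(t,y)\|\le\omega(\|x-y\|)$ for all $t,x,y$.

The next lemma combines an inequality of Moreau \cite{More} with Kirszbraun's theorem, which says that a nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space \cite[Chapter 1]{Beny-Lind}. The device of adding orthogonal directions before extending appears, e.g., in \cite{Kope}.

\begin{lemma}\label{lem-sel}
Let $G$ be normalized and let $z:I\to\B$ be measurable. There is a regular selection $g$ of $G$ with $\|g(t,x)-z(t)\|\le3\,d(z(t),G(t,x))$ for all $t,x$.
\end{lemma}

\begin{proof}
Fix $t$. We construct $\sqrt{8n}$-Lipschitz mappings $\varphi_n:H\to H$, starting from $\varphi_0\equiv z(t)$. Given $\varphi_n$, let $\psi(x)$ be the projection of $\varphi_n(x)$ onto $G(t,x)$ and let $d_n(x):=\|\varphi_n(x)-\psi(x)\|$. With $r=\|x-y\|$ we have
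\[
\langle\varphi_n(x)-\psi(x),\psi(y)-\psi(x)\rangle\le d_n(x)\,d(\psi(y),G(t,x))\le r\,d_n(x),
\]
and the same holds with $x$ and $y$ exchanged. Hence
\begin{align*}
\|\psi(x)-\psi(y)\|^2&\le\|\varphi_n(x)-\varphi_n(y)\|^2+2r\big(d_n(x)+d_n(y)\big)\\
&\le8(n+1)r^2+\tfrac14d_n(x)^2+\tfrac14d_n(y)^2 .
\end{align*}
Let $(e_x)_{x\in H}$ be an orthonormal basis of an auxiliary Hilbert space $H'$. The last inequality says that $\big(\sqrt{8(n+1)}\,x,\frac12d_n(x)e_x\big)\mapsto\psi(x)$ is nonexpansive. Extend it to a nonexpansive $\Psi:H\oplus H'\to H$, and put $\varphi_{n+1}(x):=\Psi(\sqrt{8(n+1)}\,x,0)$. Then $\|\varphi_{n+1}-\psi\|\le d_n/2$ pointwise. So $d_{n+1}\le d_n/2$ and $\|\varphi_{n+1}-\varphi_n\|\le3d_n/2$. Thus $\varphi_n$ converges to a selection $\varphi$ of $G(t,\cdot)$, and
\[
\|\varphi-\varphi_n\|\le3\cdot2^{-n}d_0\le6\cdot2^{-n}.
\]
It follows that $\varphi$ has modulus $\omega$ and that $\|\varphi-z(t)\|\le3d_0$.

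Now let $D$ be a countable dense subset of $H$. For each $t$, consider the families $(v_x)\in H^D$ such that, for all $x,y\in D$,
\[
v_x\in G(t,x),\quad\|v_x-z(t)\|\le3\,d(z(t),G(t,x)),\quad\|v_x-v_y\|\le\omega(\|x-y\|).
\]
This defines a multimapping of $t$ with nonempty values and measurable graph. Take a measurable selection and extend it in $x$ by uniform continuity.
\end{proof}

Apply the lemma to constant mappings $z$ forming a dense sequence of $\B$. This gives regular selections whose values are dense in every $G(t,x)$. For measurable $c(t,x)$ and $\theta>0$, taking the first suitable one of them yields a measurable $v(t,x)\in G(t,x)$ which is \emph{$\theta$-farthest} from $c(t,x)$, that is,
\[
\|y-c(t,x)\|^2\le\|v(t,x)-c(t,x)\|^2+\theta\quad\text{for all }y\in G(t,x).
\]

A point $v$ of a closed convex set $K$ is a \emph{denting point}, written $v\in\dent K$, if $v\notin\cco\{y\in K:\|y-v\|\ge\varepsilon\}$ for every $\varepsilon>0$. Denting points are extreme. By definition, they also belong to every closed set whose closed convex hull is $K$.

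\begin{lemma}\label{lem-dent}
{\rm(a)} Let $K$ be closed and convex and let $v\in K$. Suppose there are points $w_n$ and continuous affine functions $\alpha_n$ such that $\|y-w_n\|^2\le\alpha_n(y)$ for all $y\in K$ and $\alpha_n(v)\to0$. Then $v\in\dent K$.

{\rm(b)} If $G$ is normalized, then $\dent G$ has a measurable selection on $I\times H$.
\end{lemma}

\begin{proof}
(a) Given $\varepsilon>0$, take $n$ with $\alpha_n(v)<\varepsilon^2/4$. Then $\|v-w_n\|<\varepsilon/2$. So every $y\in K$ with $\|y-v\|\ge\varepsilon$ lies in the closed convex set $\{\alpha_n\ge\varepsilon^2/4\}$, which does not contain $v$.

(b) We follow Edelstein's construction of farthest points \cite{Edel}, omitting the argument $(t,x)$. Let $c_0=0$. Choose measurably $v_n\in G$ which is $8^{-n}$-farthest from $c_n$, and put $c_{n+1}:=c_n+2^{-n}(c_n-v_n)$. As a function of $y$,
\[
\|y-c_{n+1}\|^2=(1+2^{-n})\|y-c_n\|^2-2^{-n}\|y-v_n\|^2+\text{constant}.
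\]
Comparing $y=v_{n+1}$ with $y=v_n$ gives $2^{-n}\|v_{n+1}-v_n\|^2\le3\cdot8^{-n}$. So $v_n$ converges to a measurable $v\in G$. Since $1+\|c_{n+1}\|\le(1+2^{-n})(1+\|c_n\|)$, the sequence $(c_n)$ is bounded, and hence converges to some $c$. The point $v$ is farthest from $c$, which means that $\|y-v\|^2\le2\langle c-v,y-v\rangle$ for all $y\in G$. Now apply (a).
\end{proof}

\section{Main Results}\label{sect-main}

Denote problem \eqref{eq-P} by $\mathcal P(x_0,F)$. We use the same notation when $F$ is replaced by another multimapping, by a control $z(t)$, or by a feedback evaluated at $(t,x(t),m_x(t))$. Solutions are absolutely continuous and satisfy the inclusion almost everywhere. For a multimapping $D$, a solution of $\mathcal P(x_0,D)$ is understood as a solution $x$ of $\mathcal P(x_0,z)$ for some measurable $z$ with $z(t)\in D(t,x(t))$ a.e. For $D=F$ and $D=\cco F$ this is the usual notion, see \cite[Subsection 3.2]{HGT}.

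\subsection{Hypotheses on the data}

The hypotheses are those of \cite{HGT}. Put $Q_\Delta:=\{(t,s)\in I^2:s\le t\}$. The functions $k,\gamma,\beta_1,\beta_2,L_1^\eta,L_2^\eta$ below belong to $L^1(I,\R_+)$, and $\beta_0\in L^1(Q_\Delta,\R_+)$.

\smallskip
\noindent$\mathcal H(C)$. The sets $C(t)$ are nonempty, closed and $R$-prox-regular. There is an absolutely continuous $\upsilon:I\to\R$ with $|d(y,C(t))-d(y,C(s))|\le|\upsilon(t)-\upsilon(s)|$ for all $y,s,t$.

\smallskip
\noindent$\mathcal H(F)$. The multimapping $F$ has nonempty closed values and is measurable in $t$. Moreover $F(t,x)\subset\gamma(t)\B$ and $\haus(F(t,x),F(t,y))\le k(t)\|x-y\|$.

\smallskip
\noindent$\mathcal H(f_1)$. The mapping $f_1$ is measurable in $t$ and $\|f_1(t,x)\|\le\beta_1(t)(1+\|x\|)$. For each $\eta>0$, $f_1(t,\cdot)$ is $L_1^\eta(t)$-Lipschitz on $\eta\B$.

\smallskip
\noindent$\mathcal H(f_2)$. The mapping $f_2$ is measurable in $(t,s)$, and $\|f_2(t,s,x)\|\le\beta_0(t,s)+\beta_2(t)\|x\|$ for $(t,s)\in Q_\Delta$ and $x\in\bigcup_\tau C(\tau)$. For each $\eta>0$, $f_2(t,s,\cdot)$ is $L_2^\eta(t)$-Lipschitz on $\eta\B$.

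\smallskip
They are assumed from now on. We put $G:=\cco F$, which also satisfies $\mathcal H(F)$. A \emph{control} is a measurable mapping $z$ with $\|z(t)\|\le\gamma(t)$. We use two known results. For (a) see \cite[Theorem 4.2]{BHT} and \cite[Theorem 3.2(a)]{HGT}, and for (b) see \cite[Proposition 1]{Edmo-Thib}.

\begin{theorem}\label{theor-known}
{\rm(a)} For $z\in L^1(I,H)$ and $x_0\in C(T_0)$, the problem $\mathcal P(x_0,z)$ has a unique solution. For each $\rho>0$ there is $\eta\ge\rho$ such that this solution stays in $\eta\B$ whenever $\|x_0\|\le\rho$ and $z$ is a control.

{\rm(b)} If $h$ is integrable and $x$ solves $-\dot x\in N_{C(t)}x+h(t)$, then $\|\dot x+h\|\le\|h\|+|\dot\upsilon|$ a.e.
\end{theorem}

Fix $\rho>0$ such that $X_0:=C(T_0)\cap\rho\B$ is nonempty, and take $\eta$ as in (a). Compose $f_1(t,\cdot)$ and $f_2(t,s,\cdot)$ with the projection onto $\eta\B$. By uniqueness, this changes neither the solution of $\mathcal P(x_0,z)$ nor its memory, for any $x_0\in X_0$ and any control $z$. We therefore assume that $f_1(t,\cdot)$ and $f_2(t,s,\cdot)$ are Lipschitz on $H$ with integrable constants $L_1(t)$ and $L_2(t)$, and that
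\begin{equation}\label{eq-bdd}
\|f_1(t,x)\|\le p_1(t),\qquad\|f_2(t,s,x)\|\le p_2(t,s)
\end{equation}
with $p_1,p_2$ integrable. Indeed, comparison with a point of $X_0$ gives $p_2=\beta_0+\eta\beta_2+2\eta L_2^\eta$.

\subsection{The open-loop process}

Let $\X:=H\times L^1(I,H)$. It is a separable Banach space, with elements $\xi=(x,m)$ and norm $\|x\|+\|m\|_1$. We give $I\times\X$ the sum metric. The admissible initial data form the closed set
\[
\Sigma:=\Big\{(a,x,m)\in I\times\X:\ x\in C(a),\ \|m(\tau)\|\le\mathbf 1_{\{\tau>a\}}\int_{T_0}^ap_2(\tau,s)\,ds\ \text{ a.e.}\Big\}.
\]
For $q=(a,x_a,m_a)\in\Sigma$ and a control $z$, Theorem \ref{theor-known}(a) on $[a,T]$ gives a unique solution $x$ of
\[
-\dot x(t)\in N_{C(t)}x(t)+f_1(t,x(t))+\int_a^tf_2(t,s,x(s))\,ds+m_a(t)+z(t),\quad x(a)=x_a .
\]
Put $m(t)(\tau):=\mathbf 1_{\{\tau>t\}}\big(m_a(\tau)+\int_a^tf_2(\tau,s,x(s))\,ds\big)$. We call $S(q,z):=(x(\cdot),m(\cdot))$ a \emph{trajectory}. For $q=(T_0,x_0,0)$ it is the solution of $\mathcal P(x_0,z)$ together with its memory \eqref{eq-mem}.

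\begin{proposition}\label{prop-open}
There are $\mu\in L^1(I,\R_+)$ and $\Lambda>0$ such that any trajectories $\xi=S(q,z)$ and $\xi'=S(q',z')$ with the same initial time $a$ have the following properties.
\begin{enumerate}
\item[(S0)] The point $(t,\xi(t))$ lies in $\Sigma$ and depends on $z$ only through $z|_{[a,t]}$. The restriction of $\xi$ to $[t,T]$ is $S((t,\xi(t)),z)$.
\item[(S1)] $\|\xi(t)-\xi(s)\|\le\int_s^t\mu$ for $a\le s\le t$.
\item[(S2)] $\|\xi(t)-\xi'(t)\|\le\Lambda\big(\|\xi(a)-\xi'(a)\|+\int_a^t\|z-z'\|\big)$.
\item[(S3)] If $q=q'$, then $\|\xi(t)-\xi'(t)\|\le\Lambda\,|\mathbf 1_{[a,t]}(z-z')|_w^{1/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Property (S0) follows from \eqref{eq-bdd} and uniqueness. Put
\[
P(t):=\int_{T_0}^tp_2(t,s)\,ds,\quad P^*(s):=\int_s^Tp_2(\tau,s)\,d\tau,\quad\varphi:=p_1+P+\gamma+|\dot\upsilon| .
\]
By Theorem \ref{theor-known}(b), the normal vector in the inclusion has norm at most $\varphi$, and $\|\dot x\|\le2\varphi$. Also $\|m(t)-m(s)\|_1\le\int_s^t(P+P^*)$. So (S1) holds with $\mu:=2\varphi+P+P^*$.

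Let $e:=x-x'$, $E(t):=\max_{[a,t]}\|e\|$ and $K:=\varphi/R+L_1+(T-T_0)L_2$. By \eqref{eq-hypo}, almost everywhere,
\[
\langle\dot e,e\rangle\le KE^2+E\,\|m_a(t)-m_a'(t)\|-\langle e,z-z'\rangle .
\]
Put $J(t):=\max_{s\le t}|\int_a^s\langle e,z-z'\rangle|$. Since $E$ and $J$ are nondecreasing, integration and Gronwall's lemma give
\[
E(t)^2\le\exp(2\|K\|_1)\big(\|e(a)\|^2+2E(t)\|m_a-m_a'\|_1+2J(t)\big).
\]
We always have $\|e(a)\|\le E(t)$ and $J(t)\le E(t)\int_a^t\|z-z'\|$. If $e(a)=0$, integration by parts gives $J(t)\le4\|\mu\|_1|\mathbf 1_{[a,t]}(z-z')|_w$. Finally,
\[
\|m(t)-m'(t)\|_1\le\|m_a-m_a'\|_1+(T-T_0)\|L_2\|_1E(t).
\]
These inequalities yield (S2) and (S3).
\end{proof}

Call a selection $g$ of $G$ \emph{almost Lipschitz} if it is measurable in $t$ and $\|g(t,x)-g(t,y)\|\le\ell(t)\,\omega(\|x-y\|)$ for some $\ell\in L^1(I,\R_+)$. Such selections exist, by Lemma \ref{lem-sel} applied to $G/(1+k+\gamma)$.

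\begin{rem}\label{rem-time}
Given such a $g$, enlarge $\mu$ to a finite integrable function with $\mu\ge1+k+\gamma+\ell$. Take $\int_{T_0}^t\mu$ as the new time, and divide $G$, $g$, $\gamma$ and all controls by $\mu$. The change of time and its inverse are absolutely continuous, so measurability and null sets are preserved. Integrals of controls over corresponding intervals are unchanged, and dilations preserve denting points. After this change, $G$ is normalized, $g$ is regular, $\Sigma$ is closed, and (S0)--(S3) hold with $\mu\equiv1$ on an interval that we write $I=[0,T]$.
\end{rem}

\subsection{Piecewise regular feedbacks}\label{subsect-simple}

In this subsection we work in the setting of Remark \ref{rem-time}, and we use only the properties listed there.

A \emph{curve} is a $1$-Lipschitz mapping from a compact subinterval of $I$ into $\X$. When needed, it is extended to $I$ by constants. Trajectories are curves. A \emph{wall} is a $\frac12$-Lipschitz function $\chi:\X\to\R$. Along a curve $\xi$, the function $t-\chi(\xi(t))$ increases at rate at least $\frac12$.

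A set $A\subset I\times\X$ is \emph{tame} if there are finitely many walls $\chi$ such that membership of $(t,\xi)$ in $A$ depends only on the signs, in $\{-,0,+\}$, of the numbers $t-\chi(\xi)$. Tame sets form an algebra of Borel sets. For a tame set $A$ there is an integer $n(A)\ge1$ such that, for every curve $\xi$, the set
\[
E(A,\xi):=\{t:(t,\xi(t))\in A\}
\]
is a union of at most $n(A)$ disjoint intervals, possibly reduced to points.

A \emph{tame partition} is a countable, locally finite partition of $I\times\X$ into tame sets, called cells. The graph of a curve is compact, so it meets finitely many cells. If each cell is subdivided by a tame partition of its own, the result is again a tame partition.

Every open cover of $I\times\X$ is refined by a tame partition. The argument is that of Bressan's directionally continuous selections \cite{Bres88}. The sets $\{(t,\xi):|t-s|+\frac12\|\xi-\zeta\|<r\}$ are tame and form a base of the topology. By separability, a sequence $D_1,D_2,\dots$ of them covers the space and refines the cover. The cells $D_i\setminus\bigcup_{j<i}D_j$ form a locally finite family, since the open set $D_i$ meets only the first $i$ of them. The same construction in $I\times H$ gives partitions whose cells do not depend on $m$.

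A mapping $u:I\times\X\to H$ is a \emph{simple feedback} if there is a tame partition such that, on each cell $A$, $u(t,x,m)=g_A(t,x)$ with $g_A$ a regular selection of $G$. It is \emph{finite} if the partition is finite. Simple feedbacks are measurable. For any measurable feedback $u$ with $u(t,x,m)\in G(t,x)$, write $u[\xi](t):=u(t,\xi(t))$. A \emph{$\delta$-solution} of $u$ on $[a,b]$ is a trajectory $\xi=S(q,z)$, restricted to $[a,b]$, with $|z-u[\xi]|_w\le\delta$ on $[a,b]$. A \emph{solution} is a $0$-solution.

\begin{lemma}\label{lem-finite}
Let $u$ be a finite simple feedback.

{\rm(a)} For each $\varepsilon>0$ there is $\delta>0$ such that any two $\delta$-solutions on any interval $[a,b]$, which are $\delta$-close at time $a$, are $\varepsilon$-close on $[a,b]$.

{\rm(b)} From each $q\in\Sigma$ starts a unique solution, defined up to time $T$.
\end{lemma}

\begin{proof}
Fix $N$ walls which determine all the cells. Let $\xi,\xi'$ be curves on $[a,b]$ and put $e(t):=\|\xi(t)-\xi'(t)\|$. For a wall $\chi$, let $W_\chi$ be the set of times at which $t-\chi(\xi(t))$ and $t-\chi(\xi'(t))$ have different signs. At a time $s\in W_\chi$, one of these numbers is nonnegative and they differ by at most $e(s)/2$. So both are at least $-e(s)/2$, and both are positive after time $s+e(s)$. Hence, if $W_\chi\ne\emptyset$ and $s_\chi:=\inf W_\chi$, then $W_\chi\subset[s_\chi,s_\chi+e(s_\chi)]$. Outside the sets $W_\chi$ the two curves are in the same cell. Therefore
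\begin{equation}\label{eq-cross}
\int_a^t\|u[\xi]-u[\xi']\|\le\int_a^t\omega(e(s))\,ds+2\sum_{s_\chi<t}e(s_\chi).
\end{equation}

(a) By (S3), a $\delta$-solution $\xi$ from $q$ is within $\Lambda\sqrt\delta$ of $S(q,u[\xi])$. For two $\delta$-solutions as in (a), we deduce from (S2), \eqref{eq-cross} and \eqref{eq-omega} that, for every $n$,
\[
e(t)\le\Lambda\big(2\sqrt\delta+\delta+12T2^{-n}\big)+\Lambda\sqrt{8n}\int_a^te+2\Lambda\sum_{s_\chi<t}e(s_\chi).
\]
Call the right-hand side $V(t)$. It satisfies $\dot V\le\Lambda\sqrt{8n}\,V$ between the times $s_\chi$, and each wall multiplies it by at most $1+2\Lambda$. Thus
\[
e\le\Lambda\big(2\sqrt\delta+\delta+12T2^{-n}\big)(1+2\Lambda)^N\exp\big(\Lambda T\sqrt{8n}\big).
\]
Since $2^{-n}\exp(\Lambda T\sqrt{8n})\to0$, it suffices to choose $n$ large and then $\delta$ small.

(b) Uniqueness follows from (a). Let $q=(a,\xi_a)$ and $h>0$. By (S0) we can solve the delayed equation $\xi_h=S(q,u[\xi_h(\cdot-h)])$ step by step, with $\xi_h=\xi_a$ before time $a$. The curve $\xi_h(\cdot-h)$ is within $h$ of $\xi_h$. So, by \eqref{eq-cross}, $\xi_h$ is a $(T\omega(h)+2Nh)$-solution. By (a), $\xi_h$ converges uniformly to a curve $\xi$ as $h\to0$. By \eqref{eq-cross} and (S2), $\xi=S(q,u[\xi])$.
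\end{proof}

With infinitely many cells, we obtain this stability only locally.

\begin{lemma}\label{lem-local}
Let $u$ be a simple feedback.

{\rm(a)} The mapping $\xi\mapsto u[\xi]$ is continuous from the curves on $I$, with the uniform norm, into $L^1(I,H)$.

{\rm(b)} From each $q\in\Sigma$ starts a unique solution $\Phi_u(q)$, defined up to time $T$. The mapping $\Phi_u:\Sigma\to\mathcal C(I,\X)$ is continuous.

{\rm(c)} Each $q\in\Sigma$ is the center of an open ball $U$ with the following property. For each $\varepsilon>0$ there is $\delta>0$ such that, for every $q'\in U\cap\Sigma$, every $\delta$-solution from $q'$ stays within $\varepsilon$ of $\Phi_u(q')$.
\end{lemma}

\begin{proof}
Let $A_1,A_2,\dots$ be the cells, and let $O_N$ be the interior of $A_1\cup\dots\cup A_N$ in $I\times\X$. These open sets increase, and they cover $I\times\X$ by local finiteness. Let $u^N$ be the finite simple feedback equal to $u$ on $A_1\cup\dots\cup A_N$ and to $g_{A_1}$ elsewhere. The graphs of all curves close to a given one lie in a single $O_N$. So (a) follows from \eqref{eq-cross}.

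Fix $q=(a,\xi_a)\in\Sigma$, and let $\xi^N$ be the solution of $u^N$ from $q$. We claim that the graph of $\xi^N$ lies in $O_N$ for some $N$. Otherwise, let $t_N$ be the first time at which $q_N:=(t_N,\xi^N(t_N))\notin O_N$. For $M\ge N$, the curve $\xi^N$ is a solution of $u^M$ on $[a,t_N]$, so it equals $\xi^M$ there. Hence $(t_N)$ is nondecreasing and $\|\xi^M(t_M)-\xi^N(t_N)\|\le t_M-t_N$. So $q_N$ converges. Its limit lies in some $O_M$, and then $q_N\in O_M\subset O_N$ for large $N$. This contradiction proves the claim.

Fix such an $N$. Then $\xi^N$ is a solution of $u$. Choose $r>0$ such that $O_N$ contains all points within distance $r$ of its graph. Let $\delta_0\le r$ be given by Lemma \ref{lem-finite}(a) for $u^N$ and $\varepsilon=r$. Let $U$ be the open ball of center $q$ and radius $\delta_0$.

Let $\xi$ be a $\delta_0$-solution of $u$ from a point $q'\in U\cap\Sigma$ with initial time $a'$, and put $c:=\max\{a,a'\}$. Since curves are $1$-Lipschitz, the graph of $\xi$ over $[a',c]$ lies in $U\subset O_N$, and
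\begin{equation}\label{eq-start}
\|\xi(t)-\xi^N(t)\|\le d(q,q')<\delta_0\quad\text{for }t\le c .
\end{equation}
Suppose that the graph of $\xi$ leaves $O_N$, for the first time at $b$. Then $\xi$ is a $\delta_0$-solution of $u^N$ on $[c,b]$. So $\|\xi(b)-\xi^N(b)\|\le r$, and $(b,\xi(b))\in O_N$, a contradiction. Thus, for $\delta\le\delta_0$, all $\delta$-solutions of $u$ starting in $U$ are $\delta$-solutions of $u^N$. Now (b) and (c) follow from Lemma \ref{lem-finite}(a) and \eqref{eq-start}.
\end{proof}

The next lemma recovers an estimate valid for all initial data at once. It does so by measuring errors cell by cell.

\begin{lemma}\label{lem-tol}
Let $u$ be a simple feedback and let $\varepsilon>0$. There are a tame partition $\A$, refining that of $u$, and numbers $\delta_A>0$, $A\in\A$, with the following property. For every $q\in\Sigma$, every trajectory $\xi=S(q,z)$ such that
\[
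\big|\mathbf 1_{E(A,\xi)}(z-u[\xi])\big|_w\le\delta_A\quad\text{for all }A\in\A
\]
satisfies $\|\xi-\Phi_u(q)\|_\infty\le\varepsilon$.
\end{lemma}

\begin{proof}
Cover $I\times\X$ by the complement of $\Sigma$ and by the balls of Lemma \ref{lem-local}(c) with their radii halved. Take a tame partition $\A=\{A_1,A_2,\dots\}$ which refines both this cover and the partition of $u$. Cells that miss $\Sigma$ are never visited by trajectories, and their tolerances are arbitrary. The closure of any other cell $A_i$ lies in one of the balls $U$. Let $\delta_{A_i}$ be the number given by Lemma \ref{lem-local}(c) for this ball and for $\varepsilon_i:=\varepsilon2^{-i}/n(A_i)$.

Let $\xi$ be as in the statement, with initial time $a$. There is a subdivision $a=t_0<\dots<t_p=T$ such that each $]t_{j-1},t_j[$ lies in some $E(A_{i(j)},\xi)$, and each index $i$ occurs at most $n(A_i)$ times. Let $\zeta_j$ follow $\xi$ up to time $t_j$, and follow $\Phi_u(t_j,\xi(t_j))$ afterwards. Then $\zeta_0=\Phi_u(q)$ and $\zeta_p=\xi$.

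The curves $\zeta_{j-1}$ and $\zeta_j$ agree up to time $t_{j-1}$, and the point $(t_{j-1},\xi(t_{j-1}))$ lies in the closure of $A_{i(j)}$. By (S0), $\zeta_{j-1}$ is the solution from this point, and $\zeta_j$ is a $\delta_{A_{i(j)}}$-solution from it. Hence $\|\zeta_j-\zeta_{j-1}\|_\infty\le\varepsilon_{i(j)}$. The sum over $j$ is at most $\sum_in(A_i)\varepsilon_i\le\varepsilon$.
\end{proof}

We now replace a regular selection by an almost extremal feedback.

\begin{lemma}\label{lem-chat}
Let $g$ be a regular selection of $G$, let $\delta>0$ and let $\theta\in\,]0,1]$. There is a simple feedback $h$, whose cells do not depend on $m$, such that
\begin{equation}\label{eq-weak}
|h[\xi]-g[\xi]|_w\le\delta\quad\text{for every curve }\xi .
\end{equation}
Moreover, for each cell $B$ there are bounded measurable $w_B,c_B:I\to H$ such that $\alpha_B(t,y):=\theta+2\langle c_B(t)-w_B(t),y-w_B(t)\rangle$ satisfies, for all $(t,x,m)\in B$,
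\begin{equation}\label{eq-slice}
\|y-w_B(t)\|^2\le\alpha_B(t,y)\ \text{ for all }y\in G(t,x),\qquad\alpha_B(t,h(t,x,m))\le2\theta .
\end{equation}
\end{lemma}

\begin{proof}
Choose an integer $M$ with $3T/\sqrt M\le\delta/4$, and put $\lambda:=2+3\sqrt M$. Then choose $r>0$ with $T(3r+\omega(r))\le\delta/4$ and $6\lambda r\le\theta$. Take a tame partition $B_1,B_2,\dots$, independent of $m$, with a point $x_B$ for each cell $B$ such that $\|x-x_B\|\le r$ on $B$.

Fix $B=B_i$ and put $v(t):=g(t,x_B)$. We adapt the greedy proof of the approximate Carath\'eodory theorem. Starting from $\sigma_0=0$, define measurable mappings of $t$, for $l=1,\dots,M$, as follows. Put $c_l:=v+\sigma_{l-1}$, choose $w_l(t)\in G(t,x_B)$ which is $\frac\theta2$-farthest from $c_l(t)$, and put $\sigma_l:=\sigma_{l-1}+w_l-v$. Since $v(t)\in G(t,x_B)$, we have $\|w_l-c_l\|^2\ge\|\sigma_{l-1}\|^2-\theta/2$, that is,
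\[
2\langle\sigma_{l-1},w_l-v\rangle\le\|w_l-v\|^2+\theta/2\le5 .
\]
Hence $\|\sigma_l\|^2\le\|\sigma_{l-1}\|^2+9$, and so $\|\sigma_l\|\le3\sqrt M$. It follows that the mean $\bar w_B:=\frac1M\sum_lw_l$ is within $3/\sqrt M$ of $v$, and that each $c_l(t)$ is within $\lambda$ of every point of $\B$.

Define $(w_B,c_B)$ by running periodically through the pairs $(w_l,c_l)$ as in (W2), so fast that $|w_B-\bar w_B|_w\le\delta2^{-i-1}/n(B)$. On $B$, let $h$ be the regular selection given by Lemma \ref{lem-sel} for $z=w_B$. Then $\|h-w_B\|\le3r$ on $B$.

On $B$, the mapping $h-g$ differs from $w_B-\bar w_B$ by at most $3r+3/\sqrt M+\omega(r)$. Therefore
\[
|h[\xi]-g[\xi]|_w\le\frac\delta2+\sum_in(B_i)\,|w_{B_i}-\bar w_{B_i}|_w\le\delta .
\]

Finally, let $(t,x,m)\in B$ and $y\in G(t,x)$. The point $y$ is within $r$ of $G(t,x_B)$. So $\|y-c_B\|^2\le\|w_B-c_B\|^2+\theta/2+2\lambda r$, and
\[
\|y-w_B\|^2=\|y-c_B\|^2-\|w_B-c_B\|^2+2\langle c_B-w_B,y-w_B\rangle\le\alpha_B(t,y).
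\]
Also $\alpha_B(t,h(t,x,m))\le\theta+6\lambda r\le2\theta$.
\end{proof}

\subsection{Well-posedness theorem}

We return to the original data and state the main theorem.

\begin{theorem}\label{theor-main}
Let $\mathcal H(C)$, $\mathcal H(F)$, $\mathcal H(f_1)$ and $\mathcal H(f_2)$ hold. Let $\rho,\varepsilon>0$ and $X_0:=C(T_0)\cap\rho\B$. Let $g$ be any almost Lipschitz selection of $\cco F$.

{\rm(a)} There is a measurable mapping $u:I\times H\times L^1(I,H)\to H$ with
\[
u(t,x,m)\in\dent\cco F(t,x)\subset F(t,x)\quad\text{for all }(t,x,m),
\]
which has the following properties.
\begin{enumerate}
\item[(i)] For every $x_0\in X_0$, the problem $\mathcal P(x_0,u)$ has one and only one solution $x(\cdot)$.
\item[(ii)] The solution $x(\cdot)\in\mathcal C(I,H)$ and its control $u(\cdot,x(\cdot),m_x(\cdot))\in L^1(I,H)$ depend continuously on $x_0$.
\item[(iii)] The solution $x(\cdot)$ stays within $\varepsilon$ of the unique solution of $\mathcal P(x_0,g)$.
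\end{enumerate}

{\rm(b)} If $f_2\equiv0$, then $u$ can be taken independent of $m$.

{\rm(c)} For any $f_2$ and any compact set $K\subset X_0$, one can take $u$ independent of $m$, with {\rm(i)--(iii)} valid on a dense $G_\delta$ subset of $X_0$ containing $K$. In particular, they are then valid on all of $X_0$ if $H$ is finite-dimensional and $K=X_0$.
\end{theorem}

\begin{proof}
We make the reductions of \eqref{eq-bdd} and Remark \ref{rem-time}. Solutions of $\mathcal P(x_0,u)$ then correspond to solutions of $u$ from $(0,x_0,0)\in\Sigma$, in the sense of Subsection \ref{subsect-simple}. We prove (a) for all initial data in $\Sigma$.

\smallskip
\textbf{Step 1. Construction of simple feedbacks $u_n$.}
Put $u_0:=g$, and suppose that $u_n$ has been constructed. Apply Lemma \ref{lem-tol} to $u_n$ and $\varepsilon2^{-n}$. This gives a partition $\A_n=\{A_{n,1},A_{n,2},\dots\}$ and tolerances $\delta_{n,i}$.

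For $n\ge1$, the construction of $u_n$ described below also provides measurable $w_n(t,\xi)$ and $\alpha_n(t,\xi,y)$ such that, for all $t$ and $\xi=(x,m)$,
\begin{equation}\label{eq-alpha}
\|y-w_n(t,\xi)\|^2\le\alpha_n(t,\xi,y)\ \text{ on }G(t,x),\qquad\alpha_n(t,\xi,u_n(t,\xi))\le2\cdot4^{-n}.
\end{equation}
The function $\alpha_n$ is affine in $y$. On $A_{n,i}$, its gradient in $y$ is a bounded measurable mapping $\psi_{n,i}(t)$ of $t$ alone. Using (W1), decrease $\delta_{n,i}$ so that
\begin{equation}\label{eq-test}
\Big|\int_I\langle\psi_{n,i},y\rangle\Big|\le4^{-n}2^{-i}\quad\text{whenever }\|y(\cdot)\|\le2\text{ and }|y|_w\le\delta_{n,i}.
\end{equation}

The partitions $\A_0,\dots,\A_n$ refine each other successively. Let $\delta^*_{n,i}$ be the least of the tolerances of their $n+1$ cells containing $A_{n,i}$. On $A_{n,i}$, the feedback $u_n$ is a regular selection. Apply Lemma \ref{lem-chat} to this selection with
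\[
\theta=4^{-n-1},\qquad\delta=2^{-n-1-i}\,\delta^*_{n,i}/n(A_{n,i}).
\]
On each set $A_{n,i}\cap B$, with $B$ a cell of the resulting feedback $h$, put $u_{n+1}:=h$, $w_{n+1}:=w_B$ and $\alpha_{n+1}:=\alpha_B$. Then $u_{n+1}$ is simple, and \eqref{eq-slice} gives \eqref{eq-alpha} for $n+1$. This completes the induction.

By \eqref{eq-weak}, every curve $\xi$ satisfies
\[
\big|\mathbf 1_{E(A_{n,i},\xi)}(u_{n+1}[\xi]-u_n[\xi])\big|_w\le2^{-n-1-i}\delta^*_{n,i}.
\]
Sum these inequalities over all cells of generations $n,\dots,j-1$ contained in a given cell of generation $n$. We obtain
\begin{equation}\label{eq-nested}
\big|\mathbf 1_{E(A_{n,i},\xi)}(u_j[\xi]-u_n[\xi])\big|_w\le\delta_{n,i}\quad\text{for all }j\ge n\ge0\text{ and all }i .
\end{equation}

\smallskip
\textbf{Step 2. Convergence of the feedbacks.}
Let $\xi$ be a curve on $I$ and let $j\ge n\ge1$. By \eqref{eq-alpha}, \eqref{eq-test} and \eqref{eq-nested},
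\begin{equation}\label{eq-int}
\int_I\alpha_n\big(t,\xi(t),u_j[\xi](t)\big)\,dt\le(2T+1)4^{-n}.
\end{equation}
By \eqref{eq-alpha}, the left-hand side dominates $\|u_j[\xi]-w_n[\xi]\|_{L^2}^2$. Taking $j=n$ and $j=n+1$ gives
\[
\|u_{n+1}[\xi]-u_n[\xi]\|_{L^2}\le2\sqrt{2T+1}\;2^{-n}.
\]
So $u_n[\xi]$ converges almost everywhere, and it converges in $L^1(I,H)$ uniformly with respect to $\xi$. The integrands in \eqref{eq-int} are nonnegative. By Fatou's lemma, \eqref{eq-int} remains true with $\lim_ju_j[\xi]$ in place of $u_j[\xi]$. Summing over $n$, we see that $\alpha_n(t,\xi(t),\lim_ju_j[\xi](t))\to0$ for almost every $t$.

Let $Z\subset I\times\X$ be the measurable set of points $(t,\xi)$ at which $u_n(t,\xi)$ has a limit $v$ and $\alpha_n(t,\xi,v)\to0$. Define $u:=\lim u_n$ on $Z$. Outside $Z$, let $u$ be the selection of Lemma \ref{lem-dent}(b). By \eqref{eq-alpha} and Lemma \ref{lem-dent}(a), we have $u(t,x,m)\in\dent G(t,x)$ everywhere.

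We have shown that \emph{every} curve satisfies $(t,\xi(t))\in Z$ for almost every $t$. Hence $u_n[\xi]\to u[\xi]$ in $L^1(I,H)$, uniformly with respect to $\xi$. It follows that \eqref{eq-nested} holds with $u$ in place of $u_j$. By Lemma \ref{lem-local}(a), it also follows that $\xi\mapsto u[\xi]$ is continuous into $L^1(I,H)$.

\smallskip
\textbf{Step 3. Well-posedness.}
Write $\Phi_n:=\Phi_{u_n}$. Let $q\in\Sigma$, and let $\xi$ be either $\Phi_j(q)$ with $j\ge n$, or any solution of $u$ from $q$. By \eqref{eq-nested}, $\xi$ satisfies the hypothesis of Lemma \ref{lem-tol} for $u_n$. Therefore
\begin{equation}\label{eq-close}
\|\xi-\Phi_n(q)\|_\infty\le\varepsilon2^{-n}.
\end{equation}
So $\Phi_n$ converges uniformly on $\Sigma$ to a continuous mapping $\Phi$, and any solution of $u$ from $q$ equals $\Phi(q)$. By Step 2, $u_n[\Phi_n(q)]\to u[\Phi(q)]$ in $L^1$. By (S2), this gives $\Phi(q)=S(q,u[\Phi(q)])$, so $\Phi(q)$ is a solution. This proves (i). Property (ii) follows from the continuity of $\Phi$ and of $\xi\mapsto u[\xi]$. Property (iii) is \eqref{eq-close} for $n=0$. Thus (a) holds.

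\smallskip
\textbf{Step 4. Feedbacks independent of the memory.}
If $f_2\equiv0$, then $m_x\equiv0$, and $u(t,x,0)$ proves (b).

For (c), note that the dependence on $m$ entered Step 1 only through the refinement in Lemma \ref{lem-tol}. We now omit this refinement, let $\A_n$ be the partition of $u_n$, and choose the tolerances differently. Let $(y_l)$ be dense in $X_0$ and put $K_n:=K\cup\{y_1,\dots,y_n\}$. For $n\ge1$, cover $\{0\}\times K_n\times\{0\}$ by finitely many balls given by Lemma \ref{lem-local}(c) for $u_n$. We obtain a relatively open set $\Omega_n\subset X_0$ containing $K_n$, and $\delta_n>0$, such that every $\delta_n$-solution of $u_n$ from $q=(0,x_0,0)$ with $x_0\in\Omega_n$ satisfies \eqref{eq-close}. For $n=0$, Lemma \ref{lem-finite}(a) gives the same with $\Omega_0=X_0$. Put $\delta_{n,i}:=2^{-i}\delta_n$, and continue as in Steps 1 and 2.

The resulting $u$ is independent of $m$. Summing \eqref{eq-nested} over $i$ shows that the curves $\xi$ of Step 3 are $\delta_n$-solutions of $u_n$. So \eqref{eq-close} holds whenever $x_0\in\Omega_n$. The set $\Omega:=\bigcap_N\bigcup_{n\ge N}\Omega_n$ is a dense $G_\delta$ subset of $X_0$ containing $K$. For $x_0\in\Omega$, there are arbitrarily large $n$ for which \eqref{eq-close} holds on a neighborhood of $x_0$. This is enough for the argument of Step 3, which gives (i)--(iii) on $\Omega$.
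\end{proof}

\begin{rem}\label{rem-flow}
Suppose that $f_1$ and $f_2$ satisfy \eqref{eq-bdd} and are globally Lipschitz from the outset. Then no truncation is needed, and the initial data need not be bounded. The proof gives a unique solution from every point of $\Sigma$, continuous with respect to both the initial time and the initial state. Take in particular $C(t)=H$ and $f_1=f_2=0$. Then every $F$ satisfying $\mathcal H(F)$ has an extremal selection $u$ such that $\dot x=u(t,x)$, $x(a)=x_a$ has a unique solution on $[a,T]$, continuous in $(a,x_a)\in I\times H$. This is the Hilbert space form of the theorems of \cite{Bres91,Bres-Cras} for Lipschitz multimappings.
\end{rem}

\begin{rem}
When $f_2\not\equiv0$ and $X_0$ is not compact, we do not know whether a feedback independent of $m$ can always be made well posed at \emph{every} point of $X_0$. The proof of Lemma \ref{lem-tol} uses the fact that the argument of the feedback determines the future of the process.
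\end{rem}

We end with two consequences for the solution sets. The first is a bang-bang principle without compactness. For $D=F$ it contains the existence assertion of \cite[Theorem 3.3]{HGT} and the density property announced at the end of that paper. The second uses the homotopy of \cite[Corollary 2]{Bres-Cras}.

\begin{corollary}
Let the hypotheses of Theorem \ref{theor-main} hold and let $x_0\in C(T_0)$. Let $D$ be any multimapping with $\dent\cco F\subset D\subset\cco F$, for instance $F$ or the set of extreme points of $\cco F$. Let $\mathcal S_D\subset\mathcal C(I,H)$ be the set of solutions of $\mathcal P(x_0,D)$. Then $\mathcal S_D$ is nonempty, dense in $\mathcal S_{\cco F}$, and contractible.
\end{corollary}

\begin{proof}
Take $\rho>\|x_0\|$. Theorem \ref{theor-main} shows that $\mathcal S_D$ is nonempty. Let $y\in\mathcal S_{\cco F}$, with control $z$. Apply Lemma \ref{lem-sel} to $G/(1+k+\gamma)$ and $z/(1+k+\gamma)$. This gives an almost Lipschitz selection $g$ of $G$ with $g(t,y(t))=z(t)$ a.e. So $y$ is the solution of $\mathcal P(x_0,g)$. By (iii), some element of $\mathcal S_D$ lies within $\varepsilon$ of $y$.

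Let $\Phi$ be the mapping of Step 3, written in the original time. For $s\in I$ and $x\in\mathcal S_D$, let $\Theta(s,x)$ follow $x$ up to time $s$, and follow the first component of $\Phi(s,x(s),m_x(s))$ afterwards. By (S0), $\Theta(s,x)\in\mathcal S_D$. The mappings $(s,x)\mapsto(s,x(s),m_x(s))\in\Sigma$ and $\Phi$ are continuous, so $\Theta$ is continuous. Finally, $\Theta(T,\cdot)$ is the identity and $\Theta(T_0,\cdot)$ is constant.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Beny-Lind} Y. Benyamini, J. Lindenstrauss, \emph{Geometric Nonlinear Functional Analysis, Vol. 1}, Amer. Math. Soc., Providence, 2000.

\bibitem{BHT} A. Bouach, T. Haddad, L. Thibault, Nonconvex integro-differential sweeping process with applications, SIAM J. Control Optim. 60 (2022), 2971--2995.

\bibitem{Bres88} A. Bressan, Directionally continuous selections and differential inclusions, Funkcial. Ekvac. 31 (1988), 459--470.

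\bibitem{Bres91} A. Bressan, Selections of Lipschitz multifunctions generating a continuous flow, Differential Integral Equations 4 (1991), 483--490.

\bibitem{Bres-Cras} A. Bressan, G. Crasta, Extremal selections of multifunctions generating a continuous flow, Ann. Polon. Math. 60 (1994), 101--117; arXiv:funct-an/9209001.

\bibitem{Cast-Said} C. Castaing, S. Sa\"idi, Lipschitz perturbation to evolution inclusion driven by time-dependent maximal monotone operators, Topol. Methods Nonlinear Anal. 58 (2021), 677--712.

\bibitem{Cast-Vala} C. Castaing, M. Valadier, \emph{Convex Analysis and Measurable Multifunctions}, Lecture Notes in Math. 580, Springer, Berlin, 1977.

\bibitem{Colo-Gonc} G. Colombo, V. V. Goncharov, The sweeping processes without convexity, Set-Valued Anal. 7 (1999), 357--374.

\bibitem{DeBl-Pian} F. S. De Blasi, G. Pianigiani, Baire's category and the bang-bang property for evolution differential inclusions of contractive type, J. Math. Anal. Appl. 367 (2010), 550--567.

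\bibitem{Edel} M. Edelstein, Farthest points of sets in uniformly convex Banach spaces, Israel J. Math. 4 (1966), 171--176.

\bibitem{Edmo-Thib} J. F. Edmond, L. Thibault, Relaxation of an optimal control problem involving a perturbed sweeping process, Math. Program. 104 (2005), 347--373.

\bibitem{HGT} T. Haddad, S. Gaouir, L. Thibault, Lipschitz multivalued perturbations of integro-differential prox-regular sweeping processes, arXiv:2407.16304.

\bibitem{JNV} A. Jourani, D. Narv\'aez, E. Vilches, A Filippov theorem for Volterra sweeping processes with one-sided Lipschitz perturbation, arXiv:2609.14456.

\bibitem{Kope} E. Kopeck\'a, Bootstrapping Kirszbraun's extension theorem, Fund. Math. 217 (2012), 13--19.

\bibitem{More} J. J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, J. Differential Equations 26 (1977), 347--374.

\bibitem{PRT} R. A. Poliquin, R. T. Rockafellar, L. Thibault, Local differentiability of distance functions, Trans. Amer. Math. Soc. 352 (2000), 5231--5249.

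\bibitem{Prze-Yost} K. Przes{\l}awski, D. Yost, Continuity properties of selectors and Michael's theorem, Michigan Math. J. 36 (1989), 113--134.

\bibitem{Tolst} A. A. Tolstonogov, Existence and relaxation of solutions for a subdifferential inclusion with unbounded perturbation, J. Math. Anal. Appl. 447 (2017), 269--288.

\end{thebibliography}

\end{document}
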